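\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\theoremstyle{remark}
\newtheorem{remark}{{\upshape\textsc{Remark}}}
\newtheorem{assumption}{{\upshape\textsc{Assumption}}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\allowdisplaybreaks

\title{\bf Posterior Averaging in Bayesian Trees and Forests:\\
No Polynomial Gain, for Any Tree Prior and Any Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
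\maketitle

\begin{abstract}
The posterior mean of a Bayesian tree model averages many trees, and it is often expected to share the advantages of an ensemble. This paper shows that the averaging does not improve convergence rates. For a Poisson process tree with any prior on partitions, any covariate distribution and any intensity bounded away from zero and infinity, the $L^1$ risk of one posterior draw is at most a power of $\log n$ times the root mean squared error of the posterior mean. For Bayesian additive regression trees (BART) in white noise, with any prior on a fixed number of trees and any bounded signal, the $L^1$ risks of a draw and of the mean agree up to a factor $n^{o(1)}$. The only condition on the trees is that each leaf has mass at least $1/n$. Consequently the posterior mean of one tree suffers the curse of dimensionality even for a linear truth, and that of BART cannot beat the exponent $1/3$ at any nonconstant continuously differentiable signal. A related inequality determines the rate of the posterior mean in the soft-tree Poisson process model. It shows that this model can miss the additive rate by a power of $n$, and that appending a covariate of pure noise restores that rate.
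\end{abstract}

\section{Introduction}

Tree priors are widely used to estimate regression functions \citep{CGM98,CGM10} and intensities of point patterns. A draw from the posterior is a tree or a sum of trees, but the reported estimate is the posterior mean, which averages over all tree structures. Other averages of trees are known to be much better than their members. A purely random forest has a bias of smaller order than each of its trees \citep{AG14}, and for smooth regression functions a Mondrian forest attains rates that a Mondrian tree does not \citep{MGS20}. It is natural to ask whether the posterior mean gains in the same way.

The question arises concretely in \citet{Ma26}, who introduced the soft Poisson process tree (S-PPT) and proved its posterior consistency. In a ten-dimensional experiment this single tree outperformed a boosted ensemble. The explanation proposed there is that averaging over posterior trees makes the estimate act like an ensemble. Evidence in the other direction also exists. \citet{Dom00} and \citet{Min02} argued from examples that Bayesian averaging differs from model combination, and \citet{MH26} found experimentally that BART loses little when it is conditioned on one sampled structure.

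Posterior contraction theory does not decide the matter. Its upper bounds \citep{LY18,RvdP20,JR23,JP26} concern draws. So do lower bounds obtained by the method of \citet{Cas08}, and the lower bound for BART of \citet{HJ26}. A lower bound for draws says nothing about their average, which need not lie in the model. For Gaussian priors the mean and the posterior can be compared through conjugacy \citep{GRS22}, but tree posteriors are mixtures with random weights. The lower bounds of \citet{TAY22} apply to one honest tree and not to such mixtures.

The approach taken here starts from a classical identity: the derivative of a posterior mean with respect to the data is the posterior covariance \citep{HN71,LB06,Efr15}. Any diversity among posterior trees therefore makes the mean sensitive to noise. This controls the posterior spread of each fixed local average. Two further facts are needed. Boxes come in few essentially different shapes, so that local averages control the whole function. In addition, the variance of the leaf parameters forces a local error in the mean wherever small leaves are likely. The second fact removes any need to control the size of the trees.

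\textbf{Contributions:} Theorem~\ref{thm:tree} compares a draw with the mean for one hard tree, and Theorem~\ref{thm:forest} does so for sums of trees. Both hold at every individual truth, without smoothness, and for every prior on partitions, including priors tuned to the truth. Theorem~\ref{thm:soft} treats soft trees. Theorem~\ref{thm:noise} shows that the explanation by averaging fails for the S-PPT at the level of rates, and it identifies another mechanism: a split on an irrelevant covariate turns one soft tree into a sum of trees.

\section{Statistical Models}

Throughout, $D=[0,1]^d$ with $d$ fixed, and a box is a product of intervals. Priors may depend on $n$, on the covariate distribution and on the truth, but not on the observations.

\subsection{Poisson Process Trees}

Let $\mu$ be a probability measure on $D$. We observe a Poisson process $X$ with intensity measure $n\lambda_0\mu$, and we write $N=X(D)$. This covers $n$ replicated patterns. It also covers one pattern in a window of area $n$, in which case $\mu$ is the distribution of the covariates over the window.

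\begin{assumption}\label{ass:truth}
The intensity $\lambda_0$ is measurable and $0<\lambda_-\le\lambda_0\le\lambda_+<\infty$.
\end{assumption}

The model has the form
\begin{equation}\label{eq:model}
\lambda=\sum_{v\in\mathcal L(T)}\lambda_v\phi_v,\qquad
\lambda_v\mid T,\gamma\overset{iid}{\sim}\mathrm{Ga}(\kappa,\nu),
\end{equation}
where $\mathcal L(T)$ is the set of leaves, $L=|\mathcal L(T)|$, and the shape $\kappa$ and rate $\nu$ are fixed.

\paragraph{Hard trees} Here $T$ is a finite partition of $D$ into boxes, and the $\phi_v$ are their indicators. Leaves are identified with these boxes. The partition need not be recursive, and there is no parameter $\gamma$.

\paragraph{Soft trees} Here $T$ is a recursive partition whose cuts lie inside the cells they split. A cut at $c$ on axis $j$ carries the gate $\{1+e^{-\gamma_j(x_j-c)}\}^{-1}$ to its right child and the complementary gate to its left child. The weight $\phi_v$ is the product of the gates on the path to $v$. Thus $\sum_v\phi_v=1$ and $\phi_v(x)=\prod_j\phi_{vj}(x_j)$. The S-PPT of \citet{Ma26}, taken here with uniform cuts, has the following prior.

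\begin{assumption}\label{ass:cart}
A node of depth $h$ splits with probability $\rho(h)=\alpha_0(1+h)^{-\beta_0}$, where $0<\alpha_0<1$ and $\beta_0>0$. The axis is drawn with fixed positive probabilities, and the cut is uniform on the corresponding side of the cell. Independently, $\gamma_j\overset{iid}{\sim}\mathrm{Ga}(a_0,b_0)$.
\end{assumption}

\paragraph{Latent labels} We use the augmentation of \citet{Ma26}. Give the $i$th point $x^{(i)}$ a leaf label $z_i$, let $n_v$ count the labels equal to $v$, and put $I_v=\int\phi_v\,\dd\mu$. Given $(T,\gamma,z,X)$, the leaf values are independent with
\begin{equation}\label{eq:conj}
\lambda_v\sim\mathrm{Ga}(\kappa+n_v,\nu+nI_v).
\end{equation}
After they are integrated out,
\begin{equation}\label{eq:label}
\Prob(z_i=v\mid z_{-i},T,\gamma,X)\propto
\phi_v(x^{(i)})\,\frac{\kappa+n_v^{-i}}{\nu+nI_v},
\end{equation}
where $n_v^{-i}$ omits the $i$th point.

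\subsection{Sums of Trees}

For BART we use the white noise model $\dd Y=f_0\,\dd x+n^{-1/2}\dd\mathbb W$ on $D$, where $\mathbb W$ is a Brownian sheet and $|f_0|\le B$. The structure $T=(T_1,\ldots,T_M)$ consists of a fixed number $M$ of partitions of $D$ into boxes. Let $\mathcal L(T)$ list the leaves of all the partitions, with multiplicity. Then
\begin{equation}\label{eq:bart}
f=\sum_{A\in\mathcal L(T)}\theta_A\one_A,\qquad
\theta_A\mid T\overset{iid}{\sim}N(0,\tau^2),
\end{equation}
with $\tau$ fixed. In this model $\mu$ is Lebesgue measure, also written $|\cdot|$.

\begin{assumption}\label{ass:leaf}
Almost surely under the prior, every leaf $A$ has $\mu(A)\ge1/n$.
\end{assumption}

This is the population version of a minimum node size, and it is the permissibility condition of \citet{TAY22}.

\section{Risk of the Posterior Mean}

\subsection{Notation and Preliminaries}

The symbols $\Prob$ and $\E$ refer to the joint law of the data, generated by the truth, and of a draw from the posterior. The posterior means are $\widehat\lambda=\E[\lambda\mid X]$ and $\widehat f=\E[f\mid Y]$, with risks
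\[
r=\bigl(\E\|\widehat\lambda-\lambda_0\|_2^2\bigr)^{1/2},\qquad
a=\E\|\widehat f-f_0\|_1 .
\]
Norms are taken with respect to $\mu$. Put $\ell=\log n$, $\bar r=(r^2+n^{-2})^{1/2}$ and $\bar a=a+n^{-1}$. For a set $Q$ of positive measure, write
\[
\avg{u}{Q}=\frac1{\mu(Q)}\int_Qu\,\dd\mu,\qquad \sigma_Q=\{n\mu(Q)\}^{-1/2}.
\]
Thus $\sigma_Q$ is the noise level of an average over $Q$.

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $(d,\kappa,\nu,\lambda_\pm)$ in the Poisson model and on $(d,M,\tau,B)$ in white noise. All statements are for $n$ above a threshold with the same dependence. The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ denote relations that hold up to a constant and a fixed power of the logarithm of the growing parameter.

\subsection{Local Inequalities}

The first two lemmas bound the posterior spread of a local average by the local error of the posterior mean.

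\begin{lemma}\label{lem:pois}
Consider \eqref{eq:model} with any prior on hard or soft trees, under Assumption~\ref{ass:truth}. Let $\mu(Q)>0$, let $|\psi|\le1$ be a fixed function, and put $r_Q^2=n^{-2}+\E\avg{(\widehat\lambda-\lambda_0)^2}{Q}$. Then
\[
\E\avg{\psi(\lambda-\lambda_0)}{Q}^2\le
C\bigl\{r_Q\sigma_Q+r_Q^2(1+\sigma_Q\sqrt\ell)\bigr\}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Consider \eqref{eq:bart} under Assumption~\ref{ass:leaf}. For a box $Q$ with $|Q|>0$, put $a_Q=n^{-1}+\E\avg{|\widehat f-f_0|}{Q}$. Then
\[
\E\Var(\avg fQ\mid Y)\le C\sqrt\ell\,\sigma_Qa_Q .
\]
\end{lemma}

For a sum of trees, the common refinement of the partitions has far too many cells to be useful. The next inequality replaces it. Fix integers $b\ge2$ and $k\ge1$. A $b$-adic box of \emph{shape} $s\in\{0,\ldots,k\}^d$ is a cell of the grid with mesh $b^{-s_j}$ on axis $j$. Let $E_s$ denote averaging over these cells with respect to Lebesgue measure. Shapes are ordered coordinatewise.

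\begin{lemma}\label{lem:geom}
Let $g$ be a linear combination of the indicators of a family of $b$-adic boxes. Let $\Omega_s$ be the union of the members whose shape is at least $s$. Then
\[
\|g\|_1\le C_{d,k}\sum_s|\Omega_s|^{1/2}\,\|E_sg\|_2,
\]
where $C_{d,k}$ does not depend on $b$ or on the family.
\end{lemma}

The boxes may cross, and the coefficients may cancel, in any way. The three lemmas are proved in Appendix~\ref{app:local}.

\subsection{Main Theoretical Results}

\begin{theorem}[One tree]\label{thm:tree}
Let $\mu$ be any probability measure on $D$, and let Assumption~\ref{ass:truth} hold. For every prior on hard trees,
\begin{equation}\label{eq:tree}
\E\sum_{A\in\mathcal L(T):\,\mu(A)\ge1/n}
\left\{\int_A|\lambda-\lambda_0|\,\dd\mu+\sqrt{\frac{\mu(A)}n}\right\}
\le C(\log n)^{5d}\,\bar r .
\end{equation}
Under Assumption~\ref{ass:leaf}, the sum runs over all leaves and $\bar r$ can be replaced by $r$. In particular, $\E\|\lambda-\lambda_0\|_1\le C(\log n)^{5d}r$.
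\end{theorem}

\begin{theorem}[Sums of trees]\label{thm:forest}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $f_0$ with $|f_0|\le B$, every prior on $(T_1,\ldots,T_M)$ that satisfies Assumption~\ref{ass:leaf}, and all $n\ge C_\varepsilon$,
\begin{equation}\label{eq:forest}
\E\|\widehat f-f_0\|_1\ \le\
\E\|f-f_0\|_1+\E\sum_{A\in\mathcal L(T)}\sqrt{\frac{|A|}n}
\ \le\ C_\varepsilon n^\varepsilon\,\E\|\widehat f-f_0\|_1 .
\end{equation}
\end{theorem}

\begin{remark}
By Jensen's inequality, the $L^1$ risk of $\E[f\mid T,Y]$ lies between those of $\widehat f$ and $f$. Hence conditioning on one sampled structure, as in the experiment of \citet{MH26}, costs at most a factor $n^{o(1)}$.
\end{remark}

\begin{remark}
Some condition on leaf sizes is necessary. Take $f_0=0$, $M=1$ and a fixed grid of $m\gg n$ equal cells. A draw then has error of order one, while the mean has error of order $\sqrt{n/m}$.
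\end{remark}

For soft trees, define the size and the approximation errors
\[
H=L+\sum_v\lambda_v+\sum_j\gamma_j,\qquad
e_p(J)=\inf_{H\le J}\|\lambda-\lambda_0\|_p ,
\]
where the infimum is over soft trees. The oracle risk of one soft tree is
\[
\mathcal E_n^2=\min_{2\le J\le n}\{e_2(J)^2+J/n\}.
\]

\begin{theorem}[Soft trees]\label{thm:soft}
Let $\mu$ be Lebesgue measure and let Assumption~\ref{ass:truth} hold.
\begin{itemize}
\item[(a)] For every prior on $(T,\gamma)$ such that the posterior expected number of leaves satisfies $\E L\le n^2$,
\[
\E\|\lambda-\lambda_0\|_1\le C(\log n)^{3d}
\bigl\{\bar r+\bar r^{1/2}(\E L/n)^{1/4}\bigr\}.
\]
\item[(b)] Under Assumption~\ref{ass:cart}, with constants that also depend on its hyperparameters,
\[
\E H\lessapprox n\mathcal E_n^2,\qquad
\E\|\lambda-\lambda_0\|_1\lessapprox\mathcal E_n,\qquad
\frac{(\E\|\lambda-\lambda_0\|_1)^2}{\mathcal E_n}\lessapprox\bar r\lessapprox\mathcal E_n .
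\]
\item[(c)] If, in addition, $e_1(J)\approx e_2(J)\approx J^{-\beta}$ for some $\beta>0$, then
\[
r\approx\E\|\lambda-\lambda_0\|_1\approx n^{-\beta/(2\beta+1)}.
\]
\end{itemize}
\end{theorem}

In case (c), the posterior mean of the S-PPT has exactly the rate of the best single soft tree. The proofs are in Appendices~\ref{app:tree}--\ref{app:soft}.

\section{Illustrations}

Constants in this section may depend on the fixed truth. Proofs are in Appendix~\ref{app:illus}.

\subsection{Lower Bounds for Every Tree Prior}

\begin{corollary}\label{cor:tree}
Consider any prior on hard trees, under Assumptions~\ref{ass:truth} and~\ref{ass:leaf}.
\begin{itemize}
\item[(a)] There is a nonrandom partition whose histogram estimator has $L^1$ risk at most $C(\log n)^{5d}r$. It can be chosen in any class of partitions that carries the prior.
\item[(b)] Suppose that near some interior point $\mu$ has a density bounded below, and that $\lambda_0$ is continuously differentiable there with $d_0\ge1$ nonzero partial derivatives. Then $r\ge c(\log n)^{-5d}n^{-1/(d_0+2)}$.
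\end{itemize}
\end{corollary}

Part (a) is an oracle inequality in reverse. Part (b) applies to linear intensities. For comparison, Mondrian forests reach $n^{-2/(d+4)}$ away from the boundary for twice differentiable regression functions \citep{MGS20}. No choice of tree prior reproduces that gain.

\begin{corollary}\label{cor:forest}
Let $f_0$ be continuously differentiable and not constant. For every sequence of priors \eqref{eq:bart} that satisfy Assumption~\ref{ass:leaf},
\[
\E\|\widehat f-f_0\|_1\ge n^{-1/3-o(1)}.
\]
\end{corollary}

\citet{LY18} argued heuristically that BART cannot exploit smoothness beyond order one. For univariate or additive signals, whose Lipschitz rate is $n^{-1/3}$, Corollary~\ref{cor:forest} confirms this for the posterior mean, at every nonconstant smooth signal.

\subsection{The Effect of an Irrelevant Covariate}

For $0<\alpha<1$, let $w(t)=\sum_{k\ge0}2^{-k\alpha}\operatorname{dist}(2^kt,\mathbb Z)$. This is the Takagi--Landsberg function, which is $\alpha$-H\"older.

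\begin{theorem}\label{thm:noise}
Let $\mu$ be Lebesgue measure and let Assumptions~\ref{ass:truth} and~\ref{ass:cart} hold.
\begin{itemize}
\item[(a)] If $d=2$ and $\lambda_0(x)=1+w(x_1)+w(x_2)$, then $r\approx n^{-\alpha/(2\alpha+2)}$.
\item[(b)] If $\lambda_0(x)=\sum_{j<d}f_j(x_j)$ with $\alpha$-H\"older components, so that $x_d$ is irrelevant, then $r\lessapprox n^{-\alpha/(2\alpha+1)}$.
\end{itemize}
\end{theorem}

In (a), the posterior mean has the rate of an unstructured bivariate problem although the truth is additive. Now mark each point with an independent uniform variable, fit the same model in dimension three, and integrate the mark out of $\widehat\lambda$. By (b), the error falls to the univariate rate. Noise features are known to help bagging through regularization \citep{MZ22}. Here the mechanism is different and it changes the exponent: a nearly flat gate on the extra axis adds its two subtrees. The ten-dimensional experiment of \citet{Ma26} has a sum of low-order terms and two inactive covariates, so this mechanism was available there. Whether the sampler used it is not addressed here.

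\section{Concluding Remarks}

Up to the factors stated above, the posterior mean of a hard tree or a sum of hard trees is only as accurate as one sampled structure. Polynomial advantages must come from the functions that a single draw can represent.

The results have limits. They concern the exact posterior in fixed dimension, and they leave room for constant and logarithmic gains, which can matter in practice. The Poisson theorems compare the $L^1$ risk of a draw with the $L^2$ risk of the mean. Theorem~\ref{thm:forest} assumes white noise and a fixed number of trees, and it is open whether $n^\varepsilon$ can be replaced by a power of $\log n$. For soft trees, the rate is identified only when the $L^1$ and $L^2$ approximation rates agree.

\begin{thebibliography}{99}\small
\bibitem[Alpert(1993)]{Alp93} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24.
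\bibitem[Arlot and Genuer(2014)]{AG14} Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
\bibitem[Bungartz and Griebel(2004)]{BG04} Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. \emph{Acta Numerica}, 13.
\bibitem[Castillo(2008)]{Cas08} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.}, 2.
\bibitem[Chipman et al.(1998)]{CGM98} Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.}, 93.
\bibitem[Chipman et al.(2010)]{CGM10} Chipman, H. A., George, E. I., and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.}, 4.
\bibitem[Domingos(2000)]{Dom00} Domingos, P. (2000). Bayesian averaging of classifiers and the overfitting problem. \emph{Proc. ICML}.
\bibitem[Efron(2015)]{Efr15} Efron, B. (2015). Frequentist accuracy of Bayesian estimates. \emph{J. R. Stat. Soc. B}, 77.
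\bibitem[Giordano et al.(2022)]{GRS22} Giordano, M., Ray, K., and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.
\bibitem[Hatsell and Nolte(1971)]{HN71} Hatsell, C. and Nolte, L. (1971). Some geometric properties of the likelihood ratio. \emph{IEEE Trans. Inform. Theory}, 17.
\bibitem[Heo and Jeong(2026)]{HJ26} Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
\bibitem[Jeong and Ro\v ckov\'a(2023)]{JR23} Jeong, S. and Ro\v ckov\'a, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.}, 24.
\bibitem[Ji and Peng(2026)]{JP26} Ji, L. and Peng, X. (2026). Posterior concentration for Poisson BCART models. arXiv:2612.14787.
\bibitem[Last and Penrose(2017)]{LP17} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
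\bibitem[Leung and Barron(2006)]{LB06} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52.
\bibitem[Linero and Yang(2018)]{LY18} Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B}, 80.
\bibitem[Ma(2026)]{Ma26} Ma, P. (2026). Bayesian soft-tree Poisson process model for covariate-dependent point patterns. arXiv:2610.11343.
\bibitem[McCartan and Huang(2026)]{MH26} McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.
\bibitem[Mentch and Zhou(2022)]{MZ22} Mentch, L. and Zhou, S. (2022). Getting better from worse: Augmented bagging and a cautionary tale of variable importance. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Minka(2002)]{Min02} Minka, T. P. (2002). Bayesian model averaging is not model combination. Technical note.
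\bibitem[Mourtada et al.(2020)]{MGS20} Mourtada, J., Ga\"iffas, S., and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.}, 48.
\bibitem[Ro\v ckov\'a and van der Pas(2020)]{RvdP20} Ro\v ckov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.}, 48.
\bibitem[Tan et al.(2022)]{TAY22} Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{Proc. AISTATS}.
\bibitem[Zhang(2006)]{Zha06} Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
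\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs of the Local Inequalities}\label{app:local}

\subsection{Proof of Lemma~\ref{lem:pois}}

By \eqref{eq:conj} and $\sum_v\phi_v=1$, for every finite configuration $X$ and every $x$,
\begin{equation}\label{eq:crude}
\E[\lambda(x)^2\mid X]\le C(1+N)^2 .
\end{equation}
This justifies the integrals below. We use the Mecke formula \citep[Theorem~4.1]{LP17}: for nonnegative or integrable $F$,
\[
\E\int F(x,X)\,X(\dd x)=n\int\E F(x,X+\delta_x)\lambda_0(x)\,\mu(\dd x).
\]

\step{Step 1. Express the posterior variance.}
Put $\theta=\avg{\psi(\lambda-\lambda_0)}{Q}$ and $G(X)=\E[\theta\mid X]$. Then $\E G^2\le r_Q^2$. Adding a point at $x$ multiplies the likelihood by $\lambda(x)$. Hence
\[
\mathsf D(x):=G(X+\delta_x)-G(X)=\frac{\Cov(\theta,\lambda(x)\mid X)}{\widehat\lambda(x)} ,
\]
and therefore
\begin{equation}\label{eq:varsplit}
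\Var(\theta\mid X)=\avg{\psi\widehat\lambda\,\mathsf D}{Q}
=\avg{\psi\lambda_0\mathsf D}{Q}+\avg{\psi(\widehat\lambda-\lambda_0)\mathsf D}{Q}.
\end{equation}

\step{Step 2. Bound the first term.}
The Mecke formula and the Cauchy--Schwarz inequality give
\[
\E\avg{\psi\lambda_0\mathsf D}{Q}
=\sigma_Q^2\,\E\left[G\int_Q\psi\,\dd(X-n\lambda_0\mu)\right]
\le\sqrt{\lambda_+}\,\sigma_Qr_Q .
\]

\step{Step 3. Bound the second term.}
Its expectation is at most $r_Q(\E\avg{\mathsf D^2}{Q})^{1/2}$. A second use of the Mecke formula gives
\[
\E\avg{\mathsf D^2}{Q}\le2r_Q^2+2\lambda_-^{-1}\sigma_Q^2\,\E[X(Q)G^2].
\]
Let $t=2n\lambda_+\mu(Q)+10\ell$. Chernoff's bound yields $\Prob\{X(Q)>t\}\le n^{-10}$, and $|G|\le C(1+N)$ by \eqref{eq:crude}. Thus
\[
\E[X(Q)G^2]\le tr_Q^2+C\{\E(1+N)^6\}^{1/2}n^{-5}\le(t+C)r_Q^2 .
\]
It follows that $\E\avg{\mathsf D^2}{Q}\le Cr_Q^2(1+\sigma_Q^2\ell)$. Since $\E\theta^2=\E G^2+\E\Var(\theta\mid X)$, the lemma follows from \eqref{eq:varsplit}.\qed

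\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $Y^*$ be the supremum of $|Y(A)|$ over all boxes. It is at most $B+2^d\sup|\mathbb W|$, so its moments are bounded. There are at most $Mn$ leaves. Given $(T,Y)$, the vector of leaf values is normal, with covariance $\Sigma\preceq\tau^2I$ and mean $n\Sigma(Y(A))_{A}$. Consequently
\begin{equation}\label{eq:crudeG}
\E\Bigl[\Bigl(\sum_A|\theta_A|\Bigr)^2\Bigm|Y\Bigr]\le Cn^4(1+Y^*)^2 .
\end{equation}

Put $G=\avg{\widehat f-f_0}{Q}$ and $Z=\mathbb W(Q)/\sqrt{|Q|}$. Write $Y(A)=Y^\perp(A)+\sigma_QZ|A\cap Q|$, where $Y^\perp$ is independent of the standard normal variable $Z$. The likelihood depends on $Z$ through the factor $\exp(Z\avg fQ/\sigma_Q)$. Hence $\partial G/\partial Z=\Var(\avg fQ\mid Y)/\sigma_Q$. Gaussian integration by parts, justified by \eqref{eq:crudeG}, gives
\[
\E\Var(\avg fQ\mid Y)=\sigma_Q\E[GZ].
\]
With $t=\sqrt{24\ell}$,
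\[
\E[GZ]\le t\,\E|G|+(\E G^2)^{1/2}\{3\Prob(|Z|>t)\}^{1/4}
\le t\,\E|G|+Cn^2n^{-3}\le C\sqrt\ell\,a_Q .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:geom}}

We use the hierarchical differences of sparse grid interpolation \citep{BG04}, with randomly placed nodes. Call a function $t$-measurable if it is constant on each box of shape $t$.

\step{Step 1. Define random mixed differences.}
Let $x$ and $y$ be independent and uniform on $D$. Let $z_s$ be the point whose $j$th coordinate has the first $s_j$ base-$b$ digits of $x_j$, followed by the later digits of $y_j$. Each $z_s$ is uniform on $D$. Set
\[
\nabla_su(x,y)=\sum_{e\in\{0,1\}^d,\ e\le s}(-1)^{e_1+\cdots+e_d}\,u(z_{s-e}).
\]
With expectations taken over $(x,y)$, these operators have four properties.
\begin{itemize}
\item[(i)] $\E|\nabla_su|\le2^d\|u\|_1$.
\item[(ii)] For fixed $y$, the function $\nabla_su(\cdot,y)$ is $s$-measurable.
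\item[(iii)] If $u$ is $t$-measurable and $t\not\ge s$, then $\nabla_su=0$. Indeed, if $t_j<s_j$, the terms with $e_j=0$ and $e_j=1$ cancel.
\item[(iv)] $\sum_s\nabla_sg(x,y)=g(x)$. The sum telescopes in every coordinate, and $g$ is $(k,\ldots,k)$-measurable.
\end{itemize}
Put $B_s=\E|\nabla_sg|$. By (iv), $\|g\|_1\le\sum_sB_s$.

\step{Step 2. Derive a recursion.}
By (iii), only members of shape at least $s$ contribute to $\nabla_sg$. So $\nabla_sg$ vanishes unless one of the points $z_{s-e}$ lies in $\Omega_s$. This event has probability at most $2^d|\Omega_s|$. Write $g=E_sg+(g-E_sg)$ and apply the Cauchy--Schwarz inequality to the first part on that event:
\[
B_s\le2^{3d/2}|\Omega_s|^{1/2}\|E_sg\|_2+\E|\nabla_s(g-E_sg)|.
\]
Take an independent copy $y'$ of $y$, and put $g_t=\nabla_tg(\cdot,y')$, so that $g=\sum_tg_t$. The function $g_t-E_sg_t$ is $t$-measurable by (ii), because Lebesgue measure is a product measure. It is annihilated by $\nabla_s$ if $t\not\ge s$, and it is zero if $t=s$. Apply (i) to the remaining terms and average over $y'$. This gives
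\[
B_s\le2^{3d/2}|\Omega_s|^{1/2}\|E_sg\|_2+2^{d+1}\sum_{t\ge s,\ t\ne s}B_t .
\]

\step{Step 3. Solve the recursion.}
List the $(k+1)^d$ shapes in decreasing order of $s_1+\cdots+s_d$. Induction on the partial sums of the $B_s$ proves the lemma with $C_{d,k}=2^{3d/2}(1+2^{d+1})^{(k+1)^d}$.\qed

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Call a leaf \emph{large} if $\mu(A)\ge1/n$. Since $\E\|\lambda\|_1=\E\|\widehat\lambda\|_1\le r+\lambda_+$, the left side of \eqref{eq:tree} is at most $r+2\lambda_++1$. We may therefore assume $r\le1$.

\step{Step 1. Construct dyadic boxes adapted to $\mu$.}
On each axis, choose at most $n^3+2$ quantile points, including $0$ and $1$, such that each open gap between them has marginal mass at most $n^{-3}$. List these points and gaps in order as cells. Pad the list with empty cells to length $2^m$, where $m=\lceil\log_2(2n^3+3)\rceil$. A dyadic box is a product of dyadic blocks of consecutive cells. Boxes of zero mass are discarded.

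There are $K=(m+1)^d$ shapes, with $\ell\le K\le C\ell^d$. The boxes of each shape partition $D$ up to a null set. Hence
\begin{equation}\label{eq:sumQ}
\sum_Q\mu(Q)r_Q^2=K\bar r^2,\qquad \sum_Q\mu(Q)r_Q\le K\bar r .
\end{equation}
Apart from pieces of two gaps, an interval is a disjoint union of at most $2(m+1)$ dyadic blocks. So every box $A$ contains a family $\mathcal W(A)$ of at most $2^dK$ disjoint dyadic boxes that cover it up to mass $2dn^{-3}$. Let $Q(A)$ be a heaviest member, chosen by a fixed rule. For a large leaf,
\begin{equation}\label{eq:heavy}
\mu(Q(A))\ge\frac{\mu(A)}{2^{d+1}K}.
\end{equation}

\step{Step 2. Show that likely leaves force an error in the mean.}
Let $u_Q$ be the probability that $Q=Q(A)$ for some large leaf $A$, and suppose $u_Q>0$. On this event, \eqref{eq:conj} and \eqref{eq:heavy} give
\[
\Var(\avg\lambda Q\mid T,X)=\frac{\kappa+X(A)}{\{\nu+n\mu(A)\}^2}
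\ge\frac{c\{\kappa+X(Q)\}}{\{Kn\mu(Q)\}^2}.
\]
We have $\kappa+X(Q)\ge cn\mu(Q)/\ell$ with probability at least $1-n^{-4}$. This is trivial when $n\lambda_-\mu(Q)\le32\ell$, and otherwise it follows from the Poisson lower tail bound. Therefore
\[
\E\avg{\lambda-\lambda_0}{Q}^2\ge c(u_Q-n^{-4})\,\sigma_Q^2/K^3 .
\]
Put $y=r_Q/\sigma_Q$. By \eqref{eq:heavy}, $\sigma_Q\le C\sqrt K$, so Lemma~\ref{lem:pois} yields
\[
u_Q\le n^{-4}+CK^3(y+Ky^2).
\]
Also $y\ge c/(n\sqrt K)$, which absorbs $n^{-4}$. If $y\le1/K$, we obtain $u_Q\le CK^3y$. If $y>1/K$, the same bound holds because $u_Q\le1$. Thus $u_Q\sigma_Q\le CK^3r_Q$.

Distinct leaves have distinct boxes $Q(A)$, and $\mu(Q)\sigma_Q=\sqrt{\mu(Q)/n}$. By \eqref{eq:heavy} and \eqref{eq:sumQ},
\begin{equation}\label{eq:Wtree}
W:=\E\sum_{A\text{ large}}\sqrt{\mu(A)/n}
\le C\sqrt K\sum_Qu_Q\mu(Q)\sigma_Q\le CK^{9/2}\bar r .
\end{equation}

\step{Step 3. Bound the error of a draw.}
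Let $q_Q$ be the probability that $Q\in\mathcal W(A)$ for some large leaf $A$. The Cauchy--Schwarz inequality within each $\mathcal W(A)$ gives
\begin{equation}\label{eq:qsum}
\sum_Qq_Q\mu(Q)\sigma_Q\le\sqrt{2^dK}\,W\le CK^5\bar r .
\end{equation}
On the event that defines $q_Q$, the draw $\lambda$ is constant on $Q$. Let $\psi_Q=\operatorname{sign}(\lambda_0-\avg{\lambda_0}{Q})$, which is not random. Put $\theta_1=\avg{\lambda-\lambda_0}{Q}$ and $\theta_2=\avg{\psi_Q(\lambda-\lambda_0)}{Q}$. On that event,
\[
\theta_2=\theta_1\avg{\psi_Q}{Q}-\avg{|\lambda_0-\avg{\lambda_0}{Q}|}{Q},
\qquad\text{so}\qquad
\avg{|\lambda-\lambda_0|}{Q}\le2|\theta_1|+|\theta_2|.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pois}, the expected error on the covered parts of the large leaves is at most
\[
C\sum_Q\mu(Q)\sqrt{q_Q}\,\bigl\{\sqrt{r_Q\sigma_Q}+r_Q+\ell^{1/4}r_Q\sqrt{\sigma_Q}\bigr\}.
\]
By \eqref{eq:sumQ}, \eqref{eq:qsum} and Cauchy--Schwarz over $Q$, this is at most
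\[
C\bigl\{(K^6\bar r^2)^{1/2}+K\bar r+\ell^{1/4}(K^6\bar r^3)^{1/2}\bigr\}\le CK^4\bar r .
\]
There are at most $n$ large leaves, so the uncovered parts have total mass at most $2dn^{-2}$. By \eqref{eq:conj}, they contribute at most $Cn^{-2}\E(1+N)\le C/n$. Together with \eqref{eq:Wtree}, this proves \eqref{eq:tree}.

Under Assumption~\ref{ass:leaf}, the left side of \eqref{eq:tree} is at least $n^{-1/2}$. The term $C\ell^{5d}/n$ on the right can then be absorbed.\qed

\section{Proof of Theorem~\ref{thm:forest}}\label{app:forest}

The first inequality in \eqref{eq:forest} is Jensen's. For the second, assume $\varepsilon<1/2$, fix an integer $k>9d/\varepsilon$, and put $b=\lceil n^{6/k}\rceil$. Constants may now depend on $k$.

\step{Step 1. Discretize the leaves.}
Let $\widetilde A$ be the union of the finest $b$-adic boxes contained in $A$. Then $|A\setminus\widetilde A|\le2dn^{-6}$. Put $\widetilde f=\sum_A\theta_A\one_{\widetilde A}$. By \eqref{eq:crudeG},
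\begin{equation}\label{eq:disc}
\E\|f-\widetilde f\|_2^2\le Cn^{-2}.
\end{equation}
The box $\widetilde A$ is a disjoint union of a family $\mathcal W(A)$ of at most
\[
N_*=\{2b(k+1)\}^d\le Cn^{6d/k}
\]
$b$-adic boxes. A largest member $Q(A)$, chosen by a fixed rule, has $|Q(A)|\ge|A|/(2N_*)$.

\step{Step 2. Show that likely leaves force an error in the mean.}
Let $u_Q$ be the probability that $Q=Q(A)$ for some leaf $A$. On this event, condition on $T$, $Y$ and all leaf values except $\theta_A$. Then $\avg fQ$ is $\theta_A$ plus a constant, and its conditional variance is
\[
(n|A|+\tau^{-2})^{-1}\ge c\,\sigma_Q^2/N_* .
\]
The law of total variance and Lemma~\ref{lem:gauss} give $u_Q\sigma_Q\le CN_*\sqrt\ell\,a_Q$. Each $Q$ equals $Q(A)$ for at most $M$ leaves, and $\sum_Q|Q|a_Q=\bar a$ for each shape. Therefore
\begin{equation}\label{eq:Wforest}
W:=\E\sum_A\sqrt{|A|/n}\le M\sqrt{2N_*}\sum_Qu_Q|Q|\sigma_Q\le CN_*^{3/2}\sqrt\ell\,\bar a .
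\end{equation}

\step{Step 3. Compare two draws.}
Let $f'$ be a second posterior draw, independent of $f$ given $Y$, and put $g=\widetilde f-\widetilde f'$. Apply Lemma~\ref{lem:geom} to the union of the families $\mathcal W(A)$ from both draws. Write $\sigma_s$ for the common value of $\sigma_Q$ on shape $s$.

By Lemma~\ref{lem:gauss} and \eqref{eq:disc},
\[
\E\|E_sg\|_2^2\le4\sum_{Q\text{ of shape }s}|Q|\,\E\Var(\avg fQ\mid Y)+Cn^{-2}
\le C\sqrt\ell\,\sigma_s\bar a .
\]
A box $Q$ of shape at least $s$ has $\sigma_Q\ge\sigma_s$. Hence
\[
\sigma_s\E|\Omega_s|\le2\,\E\sum_A\sum_{Q\in\mathcal W(A)}\sqrt{|Q|/n}\le2\sqrt{N_*}\,W .
\]
The factor $\sigma_s$ cancels in the product of these two bounds. By Lemma~\ref{lem:geom}, the Cauchy--Schwarz inequality and \eqref{eq:Wforest},
\[
\E\|g\|_1\le C\sum_s\bigl(\E|\Omega_s|\,\E\|E_sg\|_2^2\bigr)^{1/2}
\le C\bigl(\sqrt{N_*\ell}\,W\bar a\bigr)^{1/2}\le CN_*\sqrt\ell\,\bar a .
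\]

\step{Step 4. Conclude.}
Jensen's inequality and \eqref{eq:disc} give
\[
\E\|f-f_0\|_1\le a+\E\|f-f'\|_1\le a+\E\|g\|_1+C/n .
\]
So the middle expression in \eqref{eq:forest} is at most $CN_*^{3/2}\sqrt\ell\,\bar a\le Cn^\varepsilon(a+1/n)$. It is also at least $n^{-1/2}$, so the term $Cn^{\varepsilon-1}$ can be absorbed.\qed

\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

\subsection{Local Polynomial Structure}

\begin{lemma}\label{lem:poly}
Let $\phi$ be a finite product of univariate gates and complementary gates with a common slope $\gamma$. Let $p\ge2$ and $h=2^{-l}$. On all but at most $Cp$ dyadic intervals of length $h$, the function $\phi$ is uniformly within $2^{1-p}$ of a polynomial of degree less than $p$. If $\gamma h\le1$, there are no exceptional intervals.
\end{lemma}

\begin{proof}
On the strip $|\operatorname{Im}z|\le\pi/(2\gamma)$, the numbers $e^{\pm\gamma(z-c)}$ have nonnegative real part. So $\phi$ is analytic there, with $|\phi|\le1$. If $\gamma h\le1$, Cauchy's estimates bound the Taylor remainder about the midpoint of an interval by $\sum_{i\ge p}\pi^{-i}\le2^{1-p}$.

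Suppose $\gamma h>1$. The product of the increasing factors lies between $1-U$ and $(1+U)^{-1}$, where $U=\sum_ie^{-\gamma(t-c_i)}=e^{-\gamma(t-t_0)}$ for some $t_0$. It is therefore within $e^{-p}$ of $\one\{t>t_0\}$ when $|t-t_0|\ge ph$. The decreasing factors are treated in the same way. Thus, outside $Cp$ intervals, $\phi$ is within $2e^{-p}$ of a constant on each interval.
\end{proof}

\subsection{Proof of Part (a)}

As in Appendix~\ref{app:tree}, assume $r\le1$. Put $p=\lceil5\log_2n\rceil$.

\step{Step 1. Expand one leaf weight.}
We use the multiresolution analysis of \citet{Alp93}. Let $P_l$ be the orthogonal projection onto functions that are polynomials of degree less than $p$ on each dyadic interval of length $2^{-l}$. The Legendre basis shows that any such polynomial satisfies
\begin{equation}\label{eq:nik}
\|u\|_{L^\infty(I)}\le p\,\avg{u^2}{I}^{1/2}.
\end{equation}
Hence $P_l$ has norm at most $p$ on $L^\infty$, interval by interval. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$. For $s\in\{0,\ldots,p\}^d$, let $P_s$ and $\Delta_s$ be the tensor products, and write $|s|=\sum_js_j$.

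By Lemma~\ref{lem:poly}, $|\Delta_l\phi_{vj}|\le Cp2^{-p}$ outside a set of length $Cp2^{-l}$, and $|\Delta_l\phi_{vj}|\le2p$ everywhere. Also $\|\phi_{vj}-P_p\phi_{vj}\|_1\le Cp^22^{-p}$. Taking products over $j$ gives two bounds:
\begin{itemize}
\item $|\Delta_s\phi_v|\le Cp^d2^{-p}$ outside a set of volume at most $Cp^d2^{-|s|}$;
\item $\|\phi_v-\sum_s\Delta_s\phi_v\|_1\le Cp^{d+1}2^{-p}$.
\end{itemize}

\step{Step 2. Compare two draws.}
Let $g=\lambda-\lambda'$, where the draws are independent given $X$. Let $\Omega_s$ be the union of the exceptional sets of all their leaves, and let $\Lambda$ be the sum of all their leaf values. By \eqref{eq:conj}, $\E\Lambda\le C(\E L+n)\le Cn^2$. Since $\|\Delta_sg\|_2\le\|P_sg\|_2$,
\begin{equation}\label{eq:softsplit}
\|g\|_1\le\sum_s|\Omega_s|^{1/2}\|P_sg\|_2+Cp^{2d}2^{-p}\Lambda .
\end{equation}
Put $\sigma_s=(2^{|s|}/n)^{1/2}$. On each box of shape $s$, the range of $P_s$ has a basis of $p^d$ Legendre products. They are orthonormal for $\avg{\cdot}{Q}$ and bounded by $(2p)^{d/2}$. Apply Lemma~\ref{lem:pois} to each of them and sum over the boxes. As $\bar r\le2$, this gives
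\[
\E\|P_sg\|_2^2\le Cp^{2d}\bigl(\bar r^2+\sqrt\ell\,\sigma_s\bar r\bigr).
\]
Moreover, $\E|\Omega_s|\le\min\{1,Cp^d2^{-|s|}\E L\}$. Since $\min\{1,t\}\le\sqrt t$, we have $\sigma_s\E|\Omega_s|\le Cp^{d/2}(\E L/n)^{1/2}$. Take expectations in \eqref{eq:softsplit} and use the Cauchy--Schwarz inequality:
\[
\E\|g\|_1\le C\ell^{3d}\bigl\{\bar r+\bar r^{1/2}(\E L/n)^{1/4}\bigr\}.
\]
Finally, $\E\|\lambda-\lambda_0\|_1\le r+\E\|g\|_1$.\qed

\subsection{A Uniform Bound on the Posterior Mean}

\begin{lemma}\label{lem:sup}
For Lebesgue $\mu$ and any prior on soft trees, $\|\widehat\lambda\|_\infty\le C\ell^{2d}$ with probability at least $1-n^{-10}$.
\end{lemma}

\begin{proof}
With probability at least $1-n^{-10}$, every box $R$ satisfies $X(R)\le C(n|R|+\ell)$. To see this, apply Chernoff's bound to the boxes with corners on a grid of mesh $1/\lceil n\rceil$, and round an arbitrary box outward. Work on this event, so that $N\le Cn$. Fix $x$. By \eqref{eq:conj},
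\[
\widehat\lambda(x)\le\frac\kappa\nu+\sum_{i=1}^N
\E\left[\frac{\phi_{z_i}(x)}{\nu+nI_{z_i}}\Bigm|X\right].
\]
The probability in \eqref{eq:label} is at most $Cn^2\phi_v(x^{(i)})$. So the leaves with $\phi_v(x^{(i)})\le n^{-3}$ contribute at most $Cn^{-1}\sum_v\phi_v(x)=C/n$ to the $i$th term.

For any other leaf, $\phi_{vj}(x_j^{(i)})>n^{-3}$ for all $j$. Put $\delta_{ij}=|x_j-x_j^{(i)}|$. Each $\phi_{vj}$ is log-concave and at most one. Integrating between $x_j$ and $x_j^{(i)}$ gives
\[
\int_0^1\phi_{vj}\ge\delta_{ij}\,\phi_{vj}(x_j)\int_0^1n^{-3t}\,\dd t
\ge c\,\delta_{ij}\,\phi_{vj}(x_j)/\ell .
\]
It follows that
\[
\widehat\lambda(x)\le C+C\sum_i\min\Bigl\{1,\frac{\ell^d}{n\prod_j\delta_{ij}}\Bigr\}.
\]
Group the points by the dyadic orders of magnitude of $\max\{\delta_{ij},1/n\}$, $j=1,\ldots,d$. There are at most $C\ell^d$ groups. A group in which some $\delta_{ij}$ is of order at most $1/n$ has at most $C\ell$ points. Any other group lies in a box $R$ with $|R|\le C\prod_j\delta_{ij}$ for each of its points. It contributes at most $C(n|R|+\ell)\min\{1,\ell^d/(n|R|)\}\le C\ell^d$.
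\end{proof}

\subsection{Proof of Parts (b) and (c)}

Steps 1--3 follow the information-theoretic approach to posterior bounds \citep{Zha06}. Let $\Pi$ be the prior. Let $\LR(\lambda)$ be the likelihood ratio against $\lambda_0$, and put $\mathcal Z=\int\LR\,\dd\Pi$. Write $d_H(\lambda,\lambda_0)=\|\sqrt\lambda-\sqrt{\lambda_0}\|_2$. Note that $2/n\le\mathcal E_n^2\le C$.

Parametrize each cut by its relative position in its cell. Consider two soft trees with the same topology and axes. Suppose that their numbers of leaves, slopes and leaf values are at most $S$, and that their parameters differ by at most $\eta$. Their cuts then differ by at most $S\eta$, and their gates by at most $S^2\eta/2$. Changing the gates one at a time shows that
\begin{equation}\label{eq:lip}
\|\lambda-\lambda'\|_\infty\le2S^4\eta .
\end{equation}

\step{Step 1. Bound the evidence.}
Let $J$ attain $\mathcal E_n$. Choose $\lambda^*$ of size at most $J$ with $\|\lambda^*-\lambda_0\|_2^2\le e_2(J)^2+1/n$. Keep its topology and axes, and put $\eta=n^{-5}$. Move each cut position by at most $\eta$, and increase each slope and leaf value by an amount in $[\eta/2,\eta]$.

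The resulting set has prior probability at least $e^{-CJ\ell}$. On it, $\|\lambda-\lambda^*\|_\infty\le C/n$ by \eqref{eq:lip}, and $\lambda\ge\eta/2$. Considering separately the cases $\lambda\ge\lambda_-/2$ and $\lambda<\lambda_-/2$ shows that
\[
\lambda_0\log(\lambda_0/\lambda)-\lambda_0+\lambda\le C\ell(\lambda-\lambda_0)^2 .
\]
Restrict $\mathcal Z$ to this set and apply Jensen's inequality. This yields $\E[-\log\mathcal Z]\le C\ell n\mathcal E_n^2$. For a function $F$ of the parameters, Jensen's inequality under the posterior now gives
\begin{equation}\label{eq:dv}
\E F\le\E\log\int e^F\LR\,\dd\Pi+C\ell n\mathcal E_n^2 .
\end{equation}

\step{Step 2. Bound the size.}
There are at most $4^j$ topologies with $j$ leaves. For every $h$, each has prior probability at most $\rho(h)^{j-1-2^h}$. Since $\rho(h)\to0$, all exponential moments of $L$ are finite under the prior. The Gamma tails then give $\int e^{cH}\dd\Pi<\infty$ for some $c>0$. Take $F=cH$ in \eqref{eq:dv}, and use Jensen's inequality with $\E\,\LR=1$. We obtain
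\begin{equation}\label{eq:size}
\E L\le\E H\le C\ell n\mathcal E_n^2 .
\end{equation}

\step{Step 3. Bound the Hellinger risk.}
By \eqref{eq:lip}, the set $\{H\le n^6,L=j\}$ splits into at most $n^{Cj}$ pieces, each with an envelope $u$ such that $u-2/n\le\lambda\le u$ on the piece. On such a piece,
\[
\LR(\lambda)\le e^2\LR(u),\qquad
d_H^2(\lambda,\lambda_0)\le2d_H^2(u,\lambda_0)+4/n .
\]
Also $\E\sqrt{\LR(u)}=\exp\{-nd_H^2(u,\lambda_0)/2\}$. Let $j(u)$ be the number of leaves on the piece of $u$, and define
\[
F=\Bigl\{\frac n2d_H^2(\lambda,\lambda_0)-C_1L\ell\Bigr\}\one\{H\le n^6\},\qquad
V=\sum_u\sqrt{\LR(u)}\,e^{nd_H^2(u,\lambda_0)/2}\,n^{-C_1j(u)/2}.
\]
For $C_1$ large, $\E V\le1$. Since $\int e^F\LR\,\dd\Pi\le\mathcal Z+e^4V^2$, the first term on the right of \eqref{eq:dv} is at most $2\log(1+e^2)$. Together with \eqref{eq:size}, this gives
\[
\E[d_H^2(\lambda,\lambda_0)\one\{H\le n^6\}]\le C\ell^2\mathcal E_n^2 .
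\]
Next, $\Prob(H>n^6)\le C\ell n^{-5}$ by \eqref{eq:size}, and $\E d_H^4(\lambda,\lambda_0)\le Cn^2$ by \eqref{eq:crude}. So the event $\{H>n^6\}$ contributes at most $C/n$. Hence $\E d_H^2(\lambda,\lambda_0)\le C\ell^2\mathcal E_n^2$.

\step{Step 4. Conclude.}
The inequality $\|\lambda-\lambda_0\|_1\le d_H(d_H+2\sqrt{\lambda_+})$ gives $\E\|\lambda-\lambda_0\|_1\lessapprox\mathcal E_n$. The function $d_H^2$ is convex in $\lambda$. By Lemma~\ref{lem:sup} and \eqref{eq:crude},
\[
r^2\le C\ell^{2d}\,\E d_H^2(\lambda,\lambda_0)+Cn^{-3}\lessapprox\mathcal E_n^2 .
\]
Inserting this bound and \eqref{eq:size} into part (a) gives $(\E\|\lambda-\lambda_0\|_1)^2\lessapprox\bar r\,\mathcal E_n$. This proves (b).

For (c), the choice $J=\lceil n^{1/(2\beta+1)}\rceil$ gives $\mathcal E_n\lessapprox n^{-\beta/(2\beta+1)}$. By \eqref{eq:size} and Markov's inequality, $\Prob(H\le J_n)\ge1/2$ for some $J_n\approx n^{1/(2\beta+1)}$. Therefore
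\[
\E\|\lambda-\lambda_0\|_1\ge e_1(J_n)/2\gtrapprox n^{-\beta/(2\beta+1)} .
\]
The remaining bounds follow from (b).\qed

\section{Proofs for the Illustrations}\label{app:illus}

\subsection{Proof of Corollary~\ref{cor:tree}}

Define
\[
\mathcal R(T)=\sum_A\Bigl\{\inf_t\int_A|\lambda_0-t|\,\dd\mu+\sqrt{\mu(A)/n}\Bigr\}.
\]
Theorem~\ref{thm:tree} gives $\E\mathcal R(T)\le C\ell^{5d}r$. So some partition, in any class that carries the prior, satisfies the same bound. On a fixed partition, the histogram $X(A)/\{n\mu(A)\}$ has $L^1$ risk at most $\max\{2,\sqrt{\lambda_+}\}\mathcal R(T)$. This proves (a).

For (b), choose a cube $R$ on which the density of $\mu$ is bounded below and each of the $d_0$ derivatives is bounded away from zero. For a leaf $A$ with $|A\cap R|>0$, let $h$ be the longest side of $A\cap R$ among these $d_0$ axes. Integration along that axis shows that the first term for $A$ is at least $ch|A\cap R|$. Since $|A\cap R|\le h^{d_0}$, the second term is at least $c|A\cap R|(nh^{d_0})^{-1/2}$. Now $h+(nh^{d_0})^{-1/2}\ge n^{-1/(d_0+2)}$ for all $h>0$. Summing over leaves gives $\mathcal R(T)\ge c|R|n^{-1/(d_0+2)}$ for every $T$.\qed

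\subsection{Proof of Corollary~\ref{cor:forest}}

After relabeling the axes, there is a cube $R$ on which $|\partial_1f_0|\ge c$. Fix a draw, and write each leaf as $A=A_1\times A_{-1}$. On a line parallel to the first axis, the $M$ partitions have a common refinement into intervals $I$, and $f$ is constant on each of them. Every $I$ of positive length shares its left endpoint with a side $A_1$ that is at least as long. Distinct intervals give distinct leaves. Since $\sqrt{|A|}\ge|A_{-1}|\sqrt{|A_1|}$,
\[
\sum_A\sqrt{|A|/n}\ge\int\sum_I\sqrt{|I|/n}\ \dd x_{-1}.
\]
If $I\cap R$ has length $h$, the integral of $|f-f_0|$ over it is at least $ch^2$. Also $h^2+\sqrt{h/n}\ge hn^{-1/3}$. Sum over $I$ and integrate over the lines. The middle expression in \eqref{eq:forest} is then at least $c|R|n^{-1/3}$, and Theorem~\ref{thm:forest} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

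\step{Step 1. Approximate by regular trees.}
As in the consistency proof of \citet{Ma26}, we use midpoint splits. Let $u$ be a positive $\alpha$-H\"older function of one or two coordinates. Split each of them into $2^k$ equal intervals, use the slopes $\gamma=3k2^k$, and give each leaf the value of $u$ at its center. A leaf at sup-distance more than $2^{-k}$ from $x$ has $\phi_v(x)\le e^{-3k}$. So the uniform error is at most $C2^{-k\alpha}+C4^ke^{-3k}\le C2^{-k\alpha}$. In case (a) the size is at most $C4^k$, which gives $e_2(J)\le CJ^{-\alpha/2}$.

In case (b), $\sum_j\min f_j=\min\lambda_0>0$, so constants can be shifted to make every $f_j$ positive. Start with a chain of $d-2$ splits on the axis $x_d$, with $\gamma_d=2^{-k}$. Each of these gates equals $1/2+O(2^{-k})$ on $D$. The $d-1$ ends of the chain therefore have weights $\omega_j+O(2^{-k})$, where $\omega_j=2^{-\min\{j,d-2\}}$. Attach to the $j$th end the univariate tree for $f_j/\omega_j$. The result has size at most $Ck2^k$ and uniform error at most $C2^{-k\alpha}$. Hence $e_2(J)\lessapprox J^{-\alpha}$, and Theorem~\ref{thm:soft}(b) proves part (b).

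By Theorem~\ref{thm:soft}(c) with $\beta=\alpha/2$, it remains to show that $e_1(J)\gtrapprox J^{-\alpha/2}$ in case (a).

\step{Step 2. Bound the distance from $w$ to polynomials.}
For $p\ge2$, let $\delta_p$ be the $L^1[0,1]$ distance from $w$ to the polynomials of degree less than $p$. Then $\delta_2>0$. On a dyadic interval of length $h$, the function $w$ is an affine function plus $h^\alpha w(t/h)$. So its mean absolute distance from these polynomials on the interval is $h^\alpha\delta_p$.

A best approximant $P$ on $[0,1]$ has $\|P\|_1\le2\|w\|_1$. By \eqref{eq:nik}, $\|P\|_\infty\le p^2\|P\|_1$. Markov's inequality $\|P'\|_\infty\le2p^2\|P\|_\infty$, used twice, gives $\|P''\|_\infty\le Cp^6$. Comparing $P$ with an affine function on each dyadic interval of length $h$ yields $\delta_p\ge\delta_2h^\alpha-Cp^6h^2$. Taking $h$ comparable to a small multiple of $p^{-6}$ shows that
\begin{equation}\label{eq:deltap}
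\delta_p\ge cp^{-6}.
\end{equation}

\step{Step 3. Show that a soft tree is simple on most squares.}
Let $\lambda$ have size at most $J$, with $J$ large. Put $p=\lceil3\log_2J\rceil$. Let $h$ be the largest power of $2$ with $h^2\le c_0/(Jp^2)$, for a small constant $c_0$. Call a dyadic square $Q$ of side $h$ \emph{simple} if, on $Q$, the function $\lambda$ is within $C/J$ of a polynomial of degree less than $p$ in one variable, with coefficients that depend on the other variable. We claim that at least half of the squares are simple.

If $\gamma_jh\le1$ for some $j$, every square is simple by Lemma~\ref{lem:poly}. Suppose instead that $\gamma_1h>1$ and $\gamma_2h>1$. Let $Q^+$ be the open square of side $(2p+1)h$ with the same center as $Q$. For all but $C(Jp^2+p/h)\le h^{-2}/2$ squares, $Q^+$ lies in $D$ and contains no vertex of a leaf rectangle.

Consider such a square. Every leaf edge that meets $Q^+$ crosses it completely. A horizontal edge and a vertical edge cannot both do so, since two leaves would then overlap. By symmetry, assume that no vertical edge meets $Q^+$. There are two kinds of leaves.
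\begin{itemize}
\item If a leaf meets $Q^+$, its first side contains that of $Q^+$. All cuts on the first axis along its path are then at distance at least $ph$ from $Q$, and $1-Je^{-p}\le\phi_{v1}\le1$ on $Q$.
\item If a leaf does not meet $Q^+$, some cut on its path separates it from $Q$ and lies at distance at least $ph$ from $Q$. Then $\phi_v\le e^{-p}$ on $Q$.
\end{itemize}
Since $\sum_v\lambda_v\le J$, the function $\lambda$ is within $CJ^2e^{-p}\le C/J$ of a function of $x_2$ alone on $Q$. This proves the claim.

\step{Step 4. Conclude.}
On a simple square, apply Step 2 along each line in the polynomial direction. By \eqref{eq:deltap},
\[
\avg{|\lambda-\lambda_0|}{Q}\ge ch^\alpha p^{-6}-C/J\gtrapprox J^{-\alpha/2}.
\]
The simple squares cover at least half of $D$. Hence $e_1(J)\gtrapprox J^{-\alpha/2}$, which proves part (a).\qed

\end{document}
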